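# Learning approximate Nash equilibria in large games by imitating the lucky

Claude

*Autonomous unpublished manuscript*

Keywords: imitation, innovation, large games, reference networks, speed of convergence

## Abstract

We study players who copy the highest realized payoff in their reference group and who sometimes innovate, by switching to a strategy that gains more than $\varepsilon$. Without payoff noise, such behavior is known to reach an approximate Nash equilibrium in large coordination games. We show that it can fail in other large games, but that no coordination assumption is needed once realized payoffs contain independent luck with unbounded support. Suppose the network is symmetric, reference groups are larger than the strategy set, and players form a bounded number of societies, each a small share of the population with similar attributes. Then, in every sufficiently large game with the large game property, play converges almost surely to a pure Nash $\varepsilon$-equilibrium, for all $\varepsilon$ above a given level outside a set of vanishing measure.

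The expected time is polynomial in the number of players $n$ if, in addition, payoffs are bounded, societies are large cliques, luck has an exponential or heavier tail, and innovation is rare relative to imitation. Under these conditions, for Lipschitz games with finitely many attributes, $Q$ equal societies and $n$ above a power of $Q$, the time is at most $Q^{O(Q)}+O(\log n)$ for almost every $\varepsilon$ above the given level. An example gives a matching lower bound.

## 1 Introduction

Can a large population of simple-minded players learn a Nash equilibrium whatever the game, and can it do so quickly? Cartwright (2003) proposed that the answer may lie in combining two heuristics. A player *imitates* by copying the most successful member of her reference group. She *innovates* by switching to a strategy that raises her payoff by more than $\varepsilon$. He proved convergence for large coordination games, in which an improvement by a sufficiently large group raises total payoff (see also Cartwright 2007). He suggested that the chief benefit of imitation may be speed, and left that question open.

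This paper removes the coordination assumption and studies the speed. The essential change is that imitators observe *realized* payoffs, which include luck, where Cartwright's imitators observe expected payoffs. Imitation of realized payoffs is familiar from Ellison and Fudenberg (1995) and Robson and Vega-Redondo (1996). Luck never introduces a new strategy and cannot disturb a group whose members agree. Equilibria in which each society agrees therefore remain absorbing.

Some change is unavoidable. Theorem 1 gives a large game in which no process of better replies and imitation of better-paid players of one's own kind approaches equilibrium. Bounded luck does not help in general.

Theorem 2 shows that unbounded luck, however small its variance, is enough. It covers every pregame with the large game property. The network must be symmetric, with reference groups larger than the strategy set. It must divide the players into a bounded number of societies, each containing similar players and a small share of the population. We also exclude a set of values of $\varepsilon$ whose measure vanishes as the population grows, and we show that some such exclusion is necessary.

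Our main result, Theorem 3, bounds the expected time to convergence. It assumes further that payoffs are bounded, societies are large cliques, luck has an exponential or heavier tail, and the ratio of innovation to imitation is below a constant independent of $n$. With a bounded number of societies the time is then polynomial in $n$. If payoffs are continuous in the distribution of play and each society has a limiting composition, it is $O(\log n)$ for all but finitely many $\varepsilon$ above the given level. For Lipschitz games with finitely many attributes and $Q$ equal societies, Corollary 3 and Theorem 4 identify the worst case, for almost every small $\varepsilon$ and $n$ above a power of $Q$, as
$$Q^{\Theta(Q)}+\Theta(\log n).$$
Thus it is the number of societies, far more than the number of players, that makes learning hard. Theorem 5 shows that the time can be exponential in $n$ on any regular network of bounded degree, and on any network when innovation is too frequent, given that players refer only to their own kind.

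Two literatures are close to these results. The first seeks procedures that work in all games, or all generic games, and uses random search together with recall or internal states. Examples are Foster and Young (2006), Hart and Mas-Colell (2006), Germano and Lugosi (2007), Young (2009) and, with social comparisons, Block, Fudenberg and Levine (2019). Our players respond only to the previous period, have no internal state, and adopt only strategies that they see in use or know to be better.

The second literature obtains fast convergence in large populations by restricting the game. Kash, Friedman and Halpern (2011) assume that best replies converge, and Babichenko (2013) studies anonymous games with two actions. The closest result is due to Arieli and Young (2016). They show that better replies can be exponentially slow under idiosyncratic shocks, while aggregate shocks bring play near equilibrium in bounded time in generic weakly acyclic games. The insight that correlation brings speed is theirs. Here all shocks are idiosyncratic, the network produces the correlation, and the game need not have any better reply path to equilibrium. We know of no earlier convergence theorem, or time bound, for imitation and better replies that covers all large games.

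Section 2 sets out the model. Section 3 considers learning without luck and Section 4 adds luck. Sections 5 and 6 give upper and lower bounds on the time taken. Section 7 concludes.

## 2 The model

There is a player set $N=\{1,\dots,n\}$, a set $S$ of $K\ge2$ strategies, and a payoff function $u_i:S^n\to\mathbb R$ for each player. Players use pure strategies. The *gain* of player $i$ from strategy $s$, and the *regret* of a strategy vector $\sigma$, are
$$G_i(s,\sigma)=u_i(s,\sigma_{-i})-u_i(\sigma),\qquad r(\sigma)=\max_{i,s}G_i(s,\sigma).$$
A *Nash $\varepsilon$-equilibrium* is a vector with $r(\sigma)\le\varepsilon$. We write $d(\sigma,\sigma')$ for the number of players whose strategies differ in $\sigma$ and $\sigma'$.

### 2.1 Reference network

Each player $i$ has a *reference group* $R_i\subset N$ with $i\in R_i$. Networks are symmetric throughout: $j\in R_i$ if and only if $i\in R_j$. The connected components are called *societies*. In a *clique network* each player refers to her whole society. The networks in Cartwright's theorems on large games are of this kind.

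A strategy vector $y$ is *conformist* if all members of each society $c$ use the same strategy, denoted $y_c$. Such a vector is an imitation equilibrium in Cartwright's sense. Relative to $y$, player $i$ *conforms* at $\sigma$ if $\sigma_i=y_i$ and is a *dissenter* otherwise.

### 2.2 Imitation heuristic

When $\sigma$ is played, the *realized payoff* of player $j$ is $u_j(\sigma)+\xi_j$. The *luck* terms $\xi_j$ are independent across players and periods, with a common continuous distribution function $F$. A player $i$ who imitates adopts the strategy of the member of $R_i$ with the highest realized payoff. In a clique network, all imitators in a society copy the same player, whom we call its *star*.

Luck is *unbounded* if $F$ has unbounded support. It has a *thick tail* if, for some $B_0$,
$$1-F(x)\le B_0\,(1-F(x+1))\quad\text{for all }x.$$
Logistic, Gumbel, Laplace, exponential and Student distributions, at any scale, have thick tails. Normal luck is unbounded but does not have a thick tail.

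### 2.3 Innovation heuristic

Fix an *inertia parameter* $\varepsilon$. An *innovation opportunity* of player $i$ at $\sigma$ is a strategy $s$ with $G_i(s,\sigma)>\varepsilon$. An innovator with no opportunity keeps her strategy. Otherwise she draws one of her opportunities from a distribution $m_i(\cdot\,|\,\sigma)$.

This distribution is arbitrary, except that players with the same attribute (see Section 2.5) and the same current strategy use the same one. Best replies and uniformly chosen opportunities are both allowed. A player's *favorite* is her most probable opportunity, with ties broken by a fixed order on $S$. It is drawn with probability at least $1/K$.

### 2.4 The dynamic

In each period every player responds to the previous period. She imitates with probability $\rho$, innovates with probability $\lambda$, and *rests*, keeping her strategy, with probability $\iota=1-\rho-\lambda$. All three probabilities are positive. These draws are independent of each other and of luck. Play is therefore a Markov chain on $S^n$.

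Every conformist Nash $\varepsilon$-equilibrium is absorbing. With unbounded luck any player may copy any member of her reference group, so there are no other absorbing states. The *learning time* $\tau$ is the expected number of periods until a conformist Nash $\varepsilon$-equilibrium is played, maximized over initial states.

### 2.5 Large games

We follow Wooders, Cartwright and Selten (2006) and Cartwright (2003). A *pregame* consists of a compact metric space $\Omega$ of attributes, the set $S$, and a function $h$. An attribute function $\alpha:N\to\Omega$ induces the game
$$u_i^\alpha(\sigma)=h(\alpha(i),\sigma_i,w),$$
where $w(\omega,s)$ counts the other players who have attribute $\omega$ and use $s$. Let $w_\sigma$ be the corresponding count over all players, and let $\|\cdot\|$ be the $\ell^1$ norm.

**Large game property:** For each $\eta>0$ there is $\delta_*(\eta)>0$ such that the following hold in all induced games with sufficiently many players.

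1. *Continuity in attributes:* if $\mathrm{dist}(\alpha(j),\bar\alpha(j))<\delta_*(\eta)$ for all $j$, then $|u_i^\alpha(\sigma)-u_i^{\bar\alpha}(\sigma)|<\eta$ for all $i,\sigma$.
2. *Global interaction:* if $\|w_\sigma-w_{\sigma'}\|<\delta_*(\eta)n$, then $|u_i(s,\sigma_{-i})-u_i(s,\sigma'_{-i})|<\eta$ for all $i,s$.

For a given game put
$$\Delta(k)=2\max\{|u_i(s,\sigma_{-i})-u_i(s,\sigma'_{-i})| : i\in N,\ s\in S,\ d(\sigma,\sigma')\le k\}.$$
A player's gains move by at most $\Delta(k)$ when at most $k$ others change strategy. By global interaction, for each $\eta>0$ there is $\gamma>0$ with $\Delta(\gamma n)\le\eta$ in all sufficiently large induced games.

**Fine network:** A network is *$(\delta,\beta)$-fine* if each society has at most $\beta n$ members and any two of them have attributes at distance less than $\delta$.

## 3 Learning without luck

The following example supplies all of our negative results.

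**Example 1:** Let $\Omega=\{1,2,3\}$ and $S=\{-1,+1\}$. Put
$$z_a=\frac3n\sum_{i:\alpha(i)=a}\sigma_i,\qquad \pi=\frac{1+z_3}{8},\qquad \phi(x)=\max\{-1,\min\{1,2x\}\}.$$
Payoffs are $u_i=\sigma_i\,g_{\alpha(i)}/2$, where
$$g_1=\phi(z_1)-(1+\pi)z_2,\qquad g_2=\phi(z_2)+(1+\pi)z_1,\qquad g_3=0 .$$
Attributes 1 and 2 play matching pennies, with a bonus for agreeing with their own kind. Attribute 3 is indifferent and sets the stakes. Payoffs are bounded and Lipschitz in the population shares, so the large game property holds.

Whenever we use this example, $n\ge36$, each attribute has $n/3$ players, and players refer only to their own attribute. Thus $\pi\in[0,1/4]$.♦

For a pair $A=(a,s)$ with $a\in\{1,2\}$, let $x(A)$ be the fraction of attribute $a$ players who do not use $s$. Call $A$ an *anchor* if $x(A)\le1/6$, that is, if $sz_a\ge2/3$. Define the successor $A^+$ by the cycle
$$(2,-1)\to(1,+1)\to(2,+1)\to(1,-1)\to(2,-1).$$
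The rotation $(z_1,z_2)\mapsto(-z_2,z_1)$ is a symmetry of the game and carries each pair to its successor.

Since $g_a$ is nondecreasing in $z_a$, an attribute $a$ player who uses $s$ gains at least $-sg_a$ by switching. If $A=(a,s)$ is an anchor, a single switch moves $z_a$ by $6/n\le1/6$ and leaves $g_a$ unchanged. In that case attribute $a$ users of $s$ gain exactly
$$D(A)=-sg_a=\pi-2(1+\pi)\,x(A^+). \tag{1}$$
Attribute $a$ users of $-s$ gain $-D(A)$ by switching, and they earn $D(A)$ more than users of $s$.

**Lemma 1:** *Suppose that $A$ is an anchor at $\sigma$.*

1. *If $A^+$ is also an anchor, then $D(A^+)<-1$.*
2. *If $\pi=1/4$, some anchor has $D<-1/6$.*
3. *We have $r(\sigma)\ge\pi$. If $\pi=1/4$, more than $n/75$ players can gain more than $1/8$.*

**Proof:** Part 1 follows from (1), because $x(A^{++})=1-x(A)\ge5/6$. For part 2, either $A^+$ is an anchor and part 1 applies, or $x(A^+)>1/6$ and (1) gives $D(A)<-1/6$.

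For part 3 we may take $A=(2,-1)$. Let $\kappa\in[0,1]$ and consider four cases.

- If $z_1\ge1-\kappa$, attribute 2 users of $-1$ gain at least $\pi-(1+\pi)\kappa$.
- If $0\le z_1<1-\kappa$, attribute 1 users of $-1$ gain at least $2/3$.
- If $z_1<0$ and $z_2>-1+\kappa$, attribute 2 users of $+1$ gain at least $1$.
- If $z_1<0$ and $z_2\le-1+\kappa$, attribute 1 users of $-1$ gain at least $\pi-(1+\pi)\kappa$.

In each case the group named has more than $\kappa n/6$ members. Take $\kappa=0$ for the first claim and $\kappa=2/25$ for the second.■

Let $\sigma^0$ be the state in which attribute 3 players use $+1$ and all others use $-1$.

**Theorem 1:** *In Example 1 let $0\le\varepsilon\le1/8$ and let play start at $\sigma^0$. Suppose that a player switches only if she has an innovation opportunity, or if some player of her attribute uses the other strategy and earns at least her own payoff minus $1/6$. Then in every period more than $n/75$ players have an innovation opportunity.*

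**Proof:** No attribute 3 player ever switches, so $\pi=1/4$ throughout. The state $\sigma^0$ has an anchor. By Lemma 1, any state with an anchor has an anchor $(a,s)$ with $D<-1/6$. No attribute $a$ user of $s$ may then switch, so $(a,s)$ is still an anchor in the next period. Now apply part 3 of Lemma 1.■

The hypothesis permits any timing of moves and any amount of memory. It covers every version of Cartwright's dynamic on these networks, including the mistakes that his heuristics allow. It also covers our dynamic when luck lies in an interval of length $1/6$. Multiplying payoffs by a constant gives a counterexample for any bounded luck.

## 4 Adding luck

We first need equilibria of games in which each society is confined to some of the strategies. The argument is a purification in the manner of Kalai (2004) and Wooders, Cartwright and Selten (2006).

**Lemma 2:** *Let a pregame have the large game property and let $\zeta>0$. There are $\delta,\beta\in(0,1)$ such that the following holds in every sufficiently large induced game with a $(\delta,\beta)$-fine network. Given a nonempty set $T_c\subset S$ for each society $c$, there is a conformist $y$ with $y_c\in T_c$ and*
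$$G_i(s,y)\le\zeta\quad\text{for all }c,\ i\in c,\ s\in T_c .$$

**Proof:** Assume $\zeta<1$. Put $\eta=\zeta/8$ and choose $\delta<1$ with $2\delta\le\delta_*(\eta)$. Let $\Omega_0$ be a finite set such that every attribute is at distance less than $\delta$ from it. Give all members of each society a common attribute in $\Omega_0$, at distance less than $2\delta$ from their own. This changes gains by less than $2\eta$. It therefore suffices to obtain gains of at most $6\eta$ in the new game, whose payoffs we denote by $\bar u$.

In the new game, members of a society have equal gains at any conformist vector. Choose one member $i$ of $c$ and define, for $s\in T_c$,
$$\ell_c(s,y)=\min\Big\{1,\ \max_{s'\in T_c}\bar u_i(s',y_{-i})-\bar u_i(s,y_{-i})\Big\}.$$
Consider the finite game in which each society $c$ chooses $y_c\in T_c$ and loses $\ell_c(y_c,y)$. Take a mixed Nash equilibrium, and let $Y$ be the resulting random conformist vector.

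Each of the $|\Omega_0|K$ coordinates of $w_Y$ has variance at most $\sum_c|c|^2\le\beta n^2$. Hence
$$\Pr(\|w_Y-\mathbb Ew_Y\|>\delta n/2)\le2|\Omega_0|K\sqrt\beta/\delta .$$
Choose $\beta<\delta/2$ so that this is at most $\eta$. Fix a realization $y$ of positive probability with $\|w_y-\mathbb Ew_Y\|\le\delta n/2$.

Let $Y^{c,s}$ be $Y$ with all of $c$ moved to $s$. With probability at least $1-\eta$,
$$\|w_{Y^{c,s}}-w_y\|\le\delta n+2\beta n<\delta_*(\eta)n.$$
Global interaction gives $|\mathbb E\ell_c(s,Y^{c,s})-\ell_c(s,y)|\le3\eta$. The strategy $y_c$ minimizes the expectation over $T_c$, and $\min_{s\in T_c}\ell_c(s,y)=0$. Thus $\ell_c(y_c,y)\le6\eta<1$, as required.■

**Critical inertia:** Given a game and a network, $\varepsilon$ is *critical* if $|\varepsilon-r(y)|\le\Delta(\sqrt n)$ for some conformist $y$.

With at most $Q$ societies, the critical values have Lebesgue measure at most $2K^Q\Delta(\sqrt n)$. For fixed $Q$ this tends to zero as $n$ grows, uniformly over populations and networks.

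**Theorem 2:** *Let a pregame have the large game property and let $\varepsilon_0>0$. There are $\delta,\beta>0$ such that, for each $Q$, the following holds in every sufficiently large induced game. Suppose that luck is unbounded, that the network is $(\delta,\beta)$-fine with at most $Q$ societies, and that $|R_i|>K$ for all $i$. If $\varepsilon\ge\varepsilon_0$ is not critical, then from every initial state play converges almost surely to a conformist Nash $\varepsilon$-equilibrium.*

**Proof:** Take $\delta,\beta$ from Lemma 2 with $\zeta=\varepsilon_0/2$. Let $n$ be so large that the lemma applies, $KQ\le\sqrt n$, and $\Delta(\sqrt n)\le\varepsilon_0/2$. The chain is finite, so it suffices to show that an equilibrium of the stated kind is reachable from every state. With positive probability, any one player copies any given member of her reference group, or innovates, while all others rest.

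Let $T_c$ denote the set of strategies in use in society $c$. Move to a reachable state that maximizes $\sum_c|T_c|$, and take $y$ from Lemma 2 for these sets. We make two rearrangements, neither of which changes any $T_c$.

First, suppose that some $s\ne y_c$ has at least two users in $c$. Take a simple path $i_0,\dots,i_k$ from a user of $y_c$ to a user of $s$. Let $i_k$ copy $i_{k-1}$, then let $i_{k-1}$ copy $i_{k-2}$, and continue until $i_1$ copies $i_0$. The net effect is one more user of $y_c$ and one fewer of $s$. By repetition, every strategy in $T_c\setminus\{y_c\}$ is left with exactly one user in $c$, for every $c$.

Second, any given player $i$ can be made to conform without changing these counts. Her society has at most $K-1$ dissenters, so $R_i$ contains two conforming players $j$ and $j'$. If $i$ dissents, let $j$ copy $i$ and then let $i$ copy $j'$.

Suppose that $r(y)>\varepsilon$. As $\varepsilon$ is not critical, some player $i$, say in society $c$, has a gain above $\varepsilon+\Delta(\sqrt n)$ at $y$. The rearrangements lead to a state $\sigma$ at which $i$ conforms and $d(\sigma,y)\le KQ\le\sqrt n$. Player $i$ therefore has an innovation opportunity at $\sigma$. None of her opportunities lies in $T_c$, since
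$$G_i(s,\sigma)\le\varepsilon_0/2+\Delta(\sqrt n)\le\varepsilon\quad\text{for }s\in T_c .$$
If she innovates, $T_c$ grows, because $y_c$ has another user in $c$. This contradicts maximality.

Hence $r(y)\le\varepsilon$. Each society is connected and contains a conforming player, so successive copying leads to $y$.■

The proof enlarges a product of strategy sets until it contains an equilibrium. This idea is related to the closed sets of Basu and Weibull (1991), used in learning by Hurkens (1995) and Josephson and Matros (2004), and to the maximal sets of unsatisfied players in Yongacoglu et al. (2024). In our setting no individual remembers the sets $T_c$. They are stored in a few dissenters, who are too few to affect payoffs appreciably.

## 5 The speed of learning

The paths just constructed require almost everyone to rest, and so have exponentially small probability. In a clique network there are much more likely routes, because a whole society can follow one lucky player.

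### 5.1 Stars and margins

**Lemma 3:** *Suppose that payoffs lie in an interval of length $H$ and that luck has a thick tail. Put $B=B_0^{\lceil H\rceil}$. In a clique network, at any state, a set containing a fraction $x$ of a society contains its star with probability between $x/B$ and $Bx$.*

**Proof:** We may assume $|c|\ge2$. Fix $j\in c$ and let $Z$ be the highest luck among the other members. The probability that $j$ is the star lies between $\mathbb E[1-F(Z+H)]$ and $\mathbb E[1-F(Z-H)]$. Both are within a factor $B$ of $\mathbb E[1-F(Z)]=1/|c|$. Sum over the members of the set.■

The next definition measures how far $\varepsilon$ is from a borderline case.

**Margin:** The parameter $\varepsilon$ has *margin* $\theta\in(0,1)$ if every conformist $y$ satisfies one of the following.

(a) At every $\sigma$ with $d(\sigma,y)\le\theta n$, no conforming player has an innovation opportunity.

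(b) There are a society $c$ and a set $P\subset c$ with $|P|\ge\theta^2|c|$ such that, at every $\sigma$ with $d(\sigma,y)\le\theta n$, every conforming member of $P$ has an innovation opportunity.

We verify this condition in three settings in Section 5.3.

### 5.2 Main result

**Theorem 3:** *Let a pregame with bounded payoffs have the large game property and let $\varepsilon_0>0$. There are $\delta,\beta,\lambda_0>0$ such that, for any luck with a thick tail and any $\rho,\lambda$ with $\lambda\le\lambda_0\rho$, there is a constant $C$ with the following property.*

*Consider an induced game and a $(\delta,\beta)$-fine clique network with $Q$ societies. Suppose that $\varepsilon\ge\varepsilon_0$ has margin $\theta\le1/(CQ)$ and that every society has at least $C/\theta$ members. Then*
$$\tau\le\theta^{-CQ^2}+C\log n .$$
*If $\Omega$ is finite and the members of each society share one attribute, then*
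$$\tau\le\theta^{-CQ}+C\log n .$$

**Proof:** Take $\delta,\beta$ from Lemma 2 with $\zeta=\varepsilon_0/2$. Take $\gamma\in(0,1/4]$ with $\Delta(\gamma n)\le\varepsilon_0/2$ for large $n$, and put $\lambda_0=\gamma/16$. The constants $C,C_1,C_2,\dots$ depend only on the pregame, $\varepsilon_0$, $F$, $\rho$ and $\lambda$. Define
$$p=\tfrac12\min\{\rho,\iota,\lambda/K\},\qquad M=\lceil(2/\rho)\log(2/\theta)\rceil,\qquad k_c=\lceil\theta^2|c|\rceil,$$
$$b_0=\theta^2p^{K+2M}/K,\qquad b=pb_0 .$$
The hypotheses give $n\ge C$ and $k_c\le2\theta|c|/C$. By taking $C$ large we may therefore assume that $n$ is large and that
$$\theta\le\gamma,\qquad(2K+1)k_c\le\rho\theta|c|/8,\qquad QB\theta/\rho\le1/2. \tag{2}$$
Note that $(1-\rho/2)^M\le\theta/2$ and $b\ge\theta^{C_1}$.

Call a state *close* if there is a conformist $y$ satisfying (a) from which at most a fraction $\theta$ of each society dissents. We first bound the time to reach a close state.

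*Requests.* In each period we specify disjoint sets of players, depending on the history so far. For each set we request one of four events.

- *Rest:* at least a fraction $p$ of the set rests.
- *Follow:* at least a fraction $\rho/2$ imitates.
- *Try:* at least a fraction $p$ innovates and draws its favorite. This is requested only of players who have opportunities.
- *Be quiet:* at most a fraction $2\lambda$ innovates.

A random variable in $[0,1]$ with mean at least $2v$ is at least $v$ with probability at least $v$. So each of the first three events has conditional probability at least $p$. By Markov's inequality, so does the fourth.

We use at most $2K+3$ sets in each society. We may also request that its star use a given strategy. If a fraction $x$ of the society uses that strategy, Lemma 3 and independence show that all requests in the society are met with probability at least
$$x\,p^{2K+3}/B. \tag{3}$$
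If no request is made of the star, (3) holds with $x=1$. Given the history, different societies are independent.

*Rounds.* A state *stocks* a family $T=(T_c)$ of nonempty strategy sets if each $s\in T_c$ has at least $b|c|$ users in $c$. Every state stocks some family of singletons, since $b\le1/K$. We describe a round that starts at a state stocking $T$. If all requests are met, it ends at a close state or at a state stocking a strictly larger family.

Take $y$ from Lemma 2 for $T$. If $y$ satisfies (b), let $P$ be the set given there, reduced to $k_c$ members. Otherwise let $P$ be empty.

For each $c$ and $s\in T_c$, choose $\lceil b|c|\rceil\le k_c$ users of $s$ in $c$ as a set of *keepers* of $s$. In every period of the round we request that each keeper set rest, and we then remove from it those who did not rest.

*Step 1: renewing the keepers.* This step takes $K$ periods. List the elements of $T_c$ as $s_1,\dots,s_K$, with repetitions if necessary. In period $j$, request that the star of $c$ use $s_j$ and that the set of non-keepers follow. The keepers ensure that $s_j$ has a share of at least $bp^K$ in $c$.

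By (2), at least $\rho|c|/4\ge3k_c$ non-keepers then use $s_j$. Replace the keepers of $s_j$ by two disjoint sets of $k_c$ such players, both outside $P$.

After this step each $s\in T_c$ has two keeper sets, disjoint from $P$. Until the end of Step 2, each of these has at least $\theta^2p^{K+2M}|c|=Kb_0|c|$ members.

*Step 2: moving toward $y$.* This step takes at most $2M$ periods. In each period request that the star of every society $c$ use $y_c$, and that $P$ follow. Among the members of $c$ who are neither keepers nor in $P$, request that the dissenters follow and that the conforming players be quiet.

After $t$ periods of this step, let $x_c(t)$ be the fraction of $c$ that dissents. Let $v_c(t)$ be the fraction of $c$ consisting of conforming non-keepers who have an innovation opportunity. By (2), keepers and members of $P$ make up at most a fraction $\rho\theta/8$ of $c$. Hence
$$x_c(t+1)\le(1-\rho/2)\,x_c(t)+\rho\theta/8+\min\{2\lambda,v_c(t)\}. \tag{4}$$
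The last two terms sum to at most $\rho\gamma/4$. It follows that
$$x_c(t)\le1-\rho/4\ \text{ for }t\ge1,\qquad x_c(t)\le\gamma\ \text{ for }t\ge M. \tag{5}$$

Go to Step 3 at the first $t\in[M,2M]$ for which some society has $v_c(t)\ge p\theta^2$.

Suppose there is no such $t$. From time $M$ onward the last two terms of (4) then sum to at most $\rho\theta/4$. Thus $x_c(2M)\le(1-\rho/2)^M+\theta/2\le\theta$ for all $c$. If $y$ satisfied (b), the members of $P$ who have just imitated would give $v_c(2M)\ge\rho\theta^2/2\ge p\theta^2$ in their society, a contradiction. So $y$ satisfies (a), the state is close, and the round ends.

*Step 3: enlarging $T$.* This step takes one period. Release one of the two keeper sets of each strategy. Let $Z_{c,s}$ be the set of non-keepers in $c$ who use a strategy in $T_c$ and whose favorite is $s$. Put
$$T'_c=T_c\cup\{s:|Z_{c,s}|\ge b_0|c|\}.$$
For each $s\in T'_c\setminus T_c$, request that $Z_{c,s}$ try. Together with the remaining keepers, this gives a state stocking $T'$.

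We check that $T'\ne T$. By (5), at the start of this step the state is within distance $\gamma n$ of $y$. A conforming member of $c$ therefore gains at most $\varepsilon_0/2+\Delta(\gamma n)\le\varepsilon$ from any strategy in $T_c$. In the society that triggered the step, at least $p\theta^2|c|\ge Kb_0|c|$ conforming non-keepers have opportunities, all outside $T_c$. At least $b_0|c|$ of them share a favorite.

*The number of rounds.* Starting from singletons, at most $J=QK$ successful rounds lead to a close state.

Now suppose that $\Omega$ is finite and each society has one attribute. If $s$ is the favorite of one user of $s'\in T_c$ in $c$, it is the favorite of all the released keepers of $s'$, and so $s\in T'_c$. Hence, at the given state, $T'_c$ is determined by $T_c$ and the attribute of $c$. Societies that share an attribute and an initial singleton therefore have equal sets $T_c$ in every round. There are at most $|\Omega|K$ such classes, so in this case we may take $J=|\Omega|K^2$.

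*The probability of a round.* In Step 1 and the first period of Step 2, apply (3) with $x\ge bp^K$. In the other periods, of which there are at most $2M$, (5) allows $x\ge\rho/4$. Since $M=O(\log(1/\theta))$, a round succeeds with probability at least $\theta^{C_2Q}$. We restart from singletons whenever a request fails. From any state, the expected time to reach a close state is then at most
$$J(K+2M+1)\,\theta^{-C_2QJ}\le\theta^{-C_3QJ}.$$

*Absorption.* From a close state, with associated vector $y$, run a *trial* until either $y$ is reached or some star is a dissenter. By (a), $y$ is a Nash $\varepsilon$-equilibrium. Also by (a), no conforming player changes strategy while the trial continues.

If the trial is still running after $t$ periods, every dissenter is therefore an initial dissenter who has not yet imitated. Such players form an expected fraction at most $\theta(1-\rho)^t$ of each society. By Lemma 3 and (2), the trial ends with a dissenting star with probability at most
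$$\sum_{t\ge0}QB\theta(1-\rho)^t\le1/2 .$$
Its expected length is at most $\sum_{t\ge0}\min\{1,n(1-\rho)^t\}\le(\log n+2)/\rho$.

An equilibrium is thus reachable from every state, so $\tau$ is finite. The Markov property gives
$$\tau\le\theta^{-C_3QJ}+(\log n+2)/\rho+\tau/2 .$$
Both bounds follow.■

### 5.3 Polynomial and logarithmic learning times

Throughout this subsection we keep the standing assumptions of Theorem 3. Payoffs are bounded, the large game property holds, luck has a thick tail, $\lambda\le\lambda_0\rho$, and the network is a $(\delta,\beta)$-fine clique network.

**Corollary 1:** *Fix $Q$. In every sufficiently large induced game with $Q$ societies of at least $n^{2/3}$ members each, $\tau\le n^{CQ^2}$ for every $\varepsilon\ge\varepsilon_0$ that is not critical.*

**Proof:** Such an $\varepsilon$ has margin $\theta=n^{-1/2}$. Indeed, (a) holds if $r(y)<\varepsilon-\Delta(\sqrt n)$. If $r(y)>\varepsilon+\Delta(\sqrt n)$, then (b) holds with $P$ a single player, since $\theta^2|c|\le1$. Apply Theorem 3.■

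Call a pregame *continuous* if $u_i(\sigma)=f(\alpha(i),\sigma_i,\mu_\sigma)$, where $\mu_\sigma=w_\sigma/n$ and $f$ is jointly continuous, distributions on $\Omega\times S$ having the weak topology. By compactness and uniform continuity, such a pregame has bounded payoffs and the large game property.

**Corollary 2:** *Consider a continuous pregame and a sequence of populations with $n\to\infty$ and a fixed number $Q$ of societies. Suppose that the share of each society $c$ tends to $a_c>0$. Suppose also that its attributes lie in the support of a distribution $\nu_c$, and that their empirical distribution converges weakly to $\nu_c$. Then $\tau=O(\log n)$ for all but at most $K^Q$ values of $\varepsilon\ge\varepsilon_0$.*

**Proof:** For $y\in S^Q$, let $\mu^y$ be the limiting distribution of attributes and strategies, and put
$$r_c(\omega,y)=\max_sf(\omega,s,\mu^y)-f(\omega,y_c,\mu^y).$$
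Let $r_\infty(y)$ be its maximum over all $c$ and all $\omega$ in the support of $\nu_c$. Exclude these $K^Q$ values, and put $2\eta=\min_y|\varepsilon-r_\infty(y)|>0$.

For small $\theta$ and large $n$, at any state within distance $\theta n$ of $y$, the largest gain of a conforming player $i\in c$ is within $\eta$ of $r_c(\alpha(i),y)$. So (a) holds if $r_\infty(y)<\varepsilon$.

Otherwise, for some $c$, the open set $\{\omega:r_c(\omega,y)>\varepsilon+\eta\}$ has positive $\nu_c$-measure. By weak convergence, for large $n$ it contains the attributes of a fraction of $c$ that is bounded away from zero. So (b) holds for small $\theta$. Theorem 3 now applies with $\theta$ independent of $n$.■

A *population game* is a game induced from a continuous pregame in which $\Omega$ is finite and $f$ is Lipschitz in $\mu$. By *$Q$ equal societies* we mean $Q$ cliques of size $n/Q$, each with a single attribute.

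**Corollary 3:** *Fix the pregame of a population game. For almost every $\varepsilon\ge\varepsilon_0$ there is $C'$ such that, with $Q\ge1/\beta$ equal societies and $n\ge Q^{C'}$,*
$$\tau\le Q^{C'Q}+C'\log n .$$

**Proof:** Note that $Q\ge2$. At a conformist vector, all coordinates of $\mu$ are multiples of $1/Q$. Let $V_Q$ be the set of differences $f(\omega,s,\mu)-f(\omega,s',\mu)$ at such distributions. Then $|V_Q|\le Q^{C_4}$.

The points within $Q^{-C_4-2}$ of $V_Q$ have measure at most $2Q^{-2}$. By the Borel–Cantelli lemma, almost every $\varepsilon$ is this near to $V_Q$ for only finitely many $Q$, and lies in no $V_Q$. For such an $\varepsilon$ there is $C_5$, depending on $\varepsilon$, with $\mathrm{dist}(\varepsilon,V_Q)\ge Q^{-C_5}$ for all $Q\ge2$.

Within distance $\theta n$ of a conformist vector, each gain of a conforming player differs from the corresponding element of $V_Q$ by $O(\theta+1/n)$. That element is the same for all members of a society. Take $\theta=Q^{-C_6}$ with $C_6$ large, and then take $C'$ large. Then $\varepsilon$ has margin $\theta$, with $P$ a whole society in (b), and the size conditions of Theorem 3 hold. Its second bound gives the result.■

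Corollary 3 covers every finite normal form game played by random matching, with an equal-sized population in each role. The absorbing distribution of strategies is then a mixed $\varepsilon$-equilibrium of the normal form game.

## 6 The limits of fast learning

### 6.1 Many societies

We now show that Corollary 3 is sharp up to its constants. The same argument shows that Theorem 2 needs some restriction both on $\varepsilon$ and on the number of societies.

**Theorem 4:** *Consider Example 1 with $0\le\varepsilon\le1/8$ and $Q$ equal societies of size $U\ge2$.*

1. *If luck has a thick tail, there is $\kappa>0$, depending only on $F,\rho,\lambda$, such that $\tau\ge Q^{\kappa Q}+\kappa\log n$ for all sufficiently large $Q$.*
2. *Suppose that $0<3k/(4Q)-\varepsilon\le1/(3U)$ for some integer $k$. Then, for any luck, there is an initial state from which no Nash $\varepsilon$-equilibrium is ever reached. If $U\le Q/3$, this is so for every $\varepsilon\in[0,1/8]$.*

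**Proof:** Each attribute has $q=Q/3$ societies. Let $k$ be the least integer with $k/(4q)>\varepsilon$. Start with $k$ societies of attribute 3 using $+1$ and all other players using $-1$. No attribute 3 player ever switches, so $\pi=k/(4q)$ throughout. Put $\vartheta=\pi-\varepsilon\in(0,1/(4q)]$. By Lemma 1, no state with an anchor is a Nash $\varepsilon$-equilibrium.

Divide time into *phases*. A phase begins with an anchor $A=(a,s)$ such that
$$x(A)\le\vartheta/2,\qquad D(A)\le\varepsilon .$$
The first phase has $A=(2,-1)$. A phase ends in the first later period in which either $A$ is no longer an anchor, which we call an *escape*, or $A$ is an anchor with $D(A)>\varepsilon$.

In the second case, (1) gives $x(A^+)<\vartheta/2\le1/8$. Thus $A^+$ is an anchor, $D(A^+)<-1$ by Lemma 1, and a new phase begins with $A^+$. No equilibrium is reached before the first escape.

During a phase, attribute $a$ users of $s$ have no innovation opportunity. For a society $c$ of attribute $a$, let $x_c$ be the fraction that uses $-s$. Say that $c$ *turns* when, for the first time in the phase, its star uses $-s$. Until then $x_c$ cannot increase.

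For part 2, only a society that contains a user of $-s$ at the start of the phase can turn. There are at most $\vartheta Uq/2$ such societies. Hence $x(A)\le\vartheta U/2\le1/6$ throughout the phase, and escape is impossible. If $U\le Q/3$, then $\vartheta\le3/(4Q)\le1/(3U)$, so the hypothesis holds for every $\varepsilon\in[0,1/8]$.

For part 1, define
$$L_c=\begin{cases}1/\vartheta&\text{if }c\text{ has turned},\\ 1+Bx_c/(\rho\vartheta)&\text{otherwise.}\end{cases}$$
Suppose $c$ has not turned. By Lemma 3 it turns in the next period with probability at most $Bx_c$. If it does not, every imitator in $c$ adopts $s$. The expected next value of $L_c$ is therefore at most
$$\frac{Bx_c}{\vartheta}+1+\frac{B(1-\rho)x_c}{\rho\vartheta}=L_c .$$
Societies move independently given the history, so $\prod_cL_c$, stopped at the end of the phase, is a nonnegative supermartingale. By the inequality of arithmetic and geometric means, its initial value is at most $(1+B/\rho)^q$.

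An escape requires more than $(1/6-1/8)q=q/24$ societies to have turned. The product is then at least $\vartheta^{-q/24}$. By the maximal inequality, each phase ends in escape with conditional probability at most
$$\big[(1+B/\rho)(4q)^{-1/24}\big]^q .$$
Each phase lasts at least one period. Hence $\tau\ge Q^{\kappa_1Q}$ for some $\kappa_1>0$ and all large $Q$.

Finally, start from a state in which some society is divided as evenly as possible between the two strategies. It can be unanimous by period $t$ only if, in one of its two halves, no member has rested throughout. This has probability at most $2(1-\iota^t)^{\lfloor U/2\rfloor}$, which is below $1/2$ when $U$ is large and $\iota^t\ge U^{-1/2}$. As $\tau\ge1$, we obtain $\tau\ge\kappa_2\log U$ for all $U\ge2$. Since $\log n=\log Q+\log U$, averaging the two bounds proves part 1.■

### 6.2 Small reference groups and frequent innovation

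We use the following inequality of Gavinsky, Lovett, Saks and Srinivasan (2015). Let $Y_1,\dots,Y_m$ be $\{0,1\}$-valued functions of independent random variables, each of which affects at most $U$ of the functions. Then, for $t>0$,
$$\Pr\Big(\sum_iY_i\ge\mathbb E\sum_iY_i+tm\Big)\le e^{-2t^2m/U}. \tag{6}$$

**Theorem 5:** *In Example 1 let $0\le\varepsilon\le1/8$ and let play start at $\sigma^0$, with any luck. Let $\tau'$ be the expected time until at most $n/75$ players have an innovation opportunity.*

1. *If the reference groups within each society have a common size, which is at most $U$, then $\tau'\ge\exp(\lambda^2n/(54U))$.*
2. *If $\lambda>5\rho$, then $\tau'\ge\exp((\lambda-5\rho)^2n/54)$, whatever the sizes of the reference groups.*

**Proof:** We have $\pi=1/4$ throughout. By Lemma 1 it suffices to bound the probability that a state with an anchor is followed by a state without one. Choose an anchor $(a,s)$ with $D<-1/6$. Let $W$ be the set of attribute $a$ users of $-s$, so that $|W|\le n/18$. For each attribute $a$ player $i$, let $Y_i$ indicate that she uses $-s$ in the next period. If she innovates, $Y_i=0$.

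For part 1, members of $W$ earn less than the other attribute $a$ players. An imitator $i$ therefore copies a member of $W$ with probability at most $|R_i\cap W|/|R_i|$. By symmetry of the network and equality of group sizes within societies, these fractions sum to $|W|$. Thus
$$\mathbb E\sum_iY_i\le(\iota+\rho)|W|\le(1-\lambda)n/18 .$$
A player's luck and revision draw affect at most $U$ of the $Y_i$. By (6), with $m=n/3$ and $t=\lambda/6$, the anchor is lost with probability at most $\exp(-\lambda^2n/(54U))$.

For part 2, $Y_i$ is at most the indicator that $i$ either imitates, or belongs to $W$ and rests. These indicators are independent, and their average mean is at most
$$\rho+\iota/6=1/6-(\lambda-5\rho)/6 .$$
Apply (6) to them with $U=1$.■

### 6.3 Discussion

The two heuristics have separate tasks. Innovation finds strategies that a society lacks and ensures that only equilibria are stable. Imitation of the lucky moves a society among the strategies it already has, sometimes against the interest of its members. Theorem 1 shows that such unprofitable moves are needed.

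The network determines how likely they are. With small reference groups, luck averages out, and an aggregate move against incentives needs a number of coincidences proportional to $n$. In a clique, one coincidence moves a fixed share of the society, whatever its size. Large reference groups thus help in the worst case. This contrasts with noisy best replies in coordination games, where poorly connected networks are the fast ones (Montanari and Saberi 2008).

The number of societies faces two constraints. Lemma 2 uses many societies so that conformist play can approximate a mixed equilibrium. Learning is fast only if there are few. In the setting of Corollary 3, that corollary and Theorem 4 show that the worst-case learning time is polynomial in $n$ exactly when $Q=O(\log n/\log\log n)$.

## 7 Conclusion

When imitators respond to realized payoffs with unbounded luck, imitation and innovation lead to approximate Nash equilibrium in large games without any coordination, potential or acyclicity assumption. The conditions that remain concern the reference network and a vanishing set of inertia parameters. With a bounded number of large cliques, bounded payoffs, thick-tailed luck and sufficiently rare innovation, the time taken is polynomial in the population size, and logarithmic in the settings of Corollaries 2 and 3.

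These are statements about growth in $n$. The constants are large, and the number of societies required grows as $\varepsilon_0$ falls. Our bounds on speed do not cover normally distributed luck, and we do not know whether the exponent $Q^2$ in Theorem 3 is needed when societies are heterogeneous. We have also taken the network as given. It remains open whether players who choose their own reference groups would form the few large societies that make learning fast.
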